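\documentclass[review,number]{elsarticle}

\biboptions{sort&compress}

\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\begin{frontmatter}

\title{A short proof of the collapse of stern-judging under private assessment with errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under stern-judging, a donor earns a good image by helping a good recipient or by refusing a bad one.
Uchida and Sasaki found that this rule collapses when assessments are private: in a large population, the equilibrium proportion of good images is $1/2$.
Their derivation uses the joint opinions of two and three individuals, an independence assumption and a quadratic equation.
We give a short proof that needs none of these.
The result follows from squaring a single linear rule for the donor's reputation, and the mean square deviation from $1/2$ is $O(1/N)$ in a population of size $N$.
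We assume that a fixed positive fraction of the population observes each game, and that either assessment errors have a probability strictly between 0 and 1, or they are absent while observation is partial and intended help sometimes fails.
\end{abstract}

\end{frontmatter}

\section{Introduction}

``One good turn deserves another.'' In a large society, the second good turn often comes from a bystander. This is indirect reciprocity: helping is costly, but it can pay if it earns a good image and if help goes to those who have one \cite{Nowak98}.

Whether this works depends on the rule by which actions are assessed. When everyone shares the same opinions, eight rules are especially successful at maintaining cooperation \cite{Ohtsuki06}. One of them is stern-judging, which approves of helping the good and refusing the bad, and condemns the other two actions \cite{Kandori92,Pacheco06}.

Opinions cease to be shared once individuals miss some interactions or misjudge them. Uchida and Sasaki \cite{Uchida13} found that stern-judging then collapses: the proportion of good images in an infinite population is $1/2$, however small the disturbance. Their equation for this proportion involves the joint opinions of two individuals, and the equation for two involves three. They close the system by a cancellation and by treating certain opinions as independent. They then solve a quadratic equation and discard one root.

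The shorter derivations that we know of concern the two extremes of observability. If each game has a solitary observer, opinions can be treated as independent, and one equation suffices \cite{Okada18,Murase24}. If everyone observes and assessment errors occur, the donor's new reputation depends only on the action and on the recipient's reputation. Fujimoto and Ohtsuki \cite{Fujimoto22} showed that this dependence is given by two contracting affine maps with the common fixed point $1/2$. Between the extremes, the donor's old reputation enters as well, and without assessment errors the maps do not contract. For intermediate observation rates, Krellner and Han \cite{Krellner23} solve an approximate model of reputation and agreement numerically, and Murase and Hilbe \cite{Murase24} use simulations.

In this paper, one inequality proves the result of Uchida and Sasaki for every positive observation rate. We need either an assessment error probability strictly between 0 and 1 or, if assessments are error-free, partial observation together with occasional failures to help. Such failures are part of the model in \cite{Uchida13}, and we show that they cannot be dropped in the second case. The proof applies directly to a finite population and makes no independence assumption about opinions.

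Several ingredients are borrowed. We write stern-judging as a product of signs, as in \cite{Bae24} and earlier work cited there. We follow each player's average reputation, as in \cite{Fujimoto22}, and its second moment, which is the agreement studied in \cite{Krellner23,Murase24} up to normalization. Tracking a sum of squares is a standard device for averaging processes \cite{Aldous12}. Our contribution is to see that partial observation makes stern-judging such a process, so that the balance of the second moment alone determines the first.

We describe the model and the image matrix, then give the proof, and finally discuss why it works.

\section{The Model}

We use the model of \cite{Uchida13} with $N\ge 3$ players. Each player regards each player as good or bad. In every round, a donor $u$ and a recipient $v\neq u$ are drawn uniformly at random. A donor who regards the recipient as bad refuses to help. A donor who regards the recipient as good intends to help, but fails with probability $\epsilon$ (implementation error).

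The game is seen by a uniformly random set ${\cal W}$ of $qN$ players, where $0<q\le 1$ and $qN$ is an integer. Each observer applies stern-judging to the realized action, using his or her own image of the recipient. With probability $\mu$, the observer records the opposite verdict (assessment error). Everyone else keeps the old image of the donor. The pair $(u,v)$, the set ${\cal W}$ and the individual errors are drawn independently of each other and of the past. We write $\bar\mu=1-\mu$ and $\lambda=1-2\mu$.

\section{Image matrix}

We encode the image matrix \cite{Uchida10} by signs: $s_{ij}=1$ if $i$ regards $j$ as good, and $s_{ij}=-1$ otherwise. Likewise, $a=1$ if help is given and $a=-1$ if it is not. The verdict of stern-judging for observer $i$ is then $a s_{iv}$. Thus a game changes only column $u$, which becomes
\begin{equation}
s'_{iu}=\begin{cases}
\eta_i\, a\, s_{iv} & (i\in{\cal W}),\\
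s_{iu} & (i\notin{\cal W}).
\end{cases}
\label{rule}
\end{equation}
Here $\eta_i=-1$ if $i$ makes an assessment error and $\eta_i=1$ otherwise, so that $E[\eta_i]=\lambda$.

Let $r$ be the proportion of good entries in the matrix. We call the column mean
\[
x_j=\frac1N\sum_{i}s_{ij}\in[-1,1]
\]
the reputation of $j$. The average of the $N$ reputations is $2r-1$.

Equation (\ref{rule}) defines a finite Markov chain. By an equilibrium we mean any stationary distribution of this chain. It need not be unique.

\section{Results}

We first set aside three exceptional cases. If $q=1$ and $\mu=0$, shared opinions stay shared, and a donor becomes bad only by failing to help a good recipient. An equilibrium with shared opinions therefore has $1-E[r]=\epsilon E[r]$, which gives the known value $1/(1+\epsilon)$ for public information. If $\mu=\epsilon=0$, the all-good matrix never changes, whatever $q$ is. If $\mu=1$, the all-bad matrix never changes. The condition ``$q<1$ or $\mu>0$'' in \cite{Uchida13} must therefore be read as excluding these last two cases. The parameters that remain are exactly those for which
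\[
\gamma:=q\bar\mu\,\bigl(\mu+(1-q)\epsilon\bar\mu\bigr)>0 .
\]

Now fix the matrix, the players $u,v$ and the action $a$. By Eq.~(\ref{rule}), the donor's new reputation $x'_u$ has mean
\begin{equation}
(1-q)\,x_u+q\lambda a\,x_v .
\label{mean}
\end{equation}
Its variance is at most $2/N$. Indeed, given ${\cal W}$, the $N$ new entries are independent, with means $s_{iu}+d_i\mathbf{1}_{\{i\in{\cal W}\}}$, where $d_i=\lambda a s_{iv}-s_{iu}\in[-2,2]$. Two distinct entries therefore have covariance $-d_id_k\,q(1-q)/(N-1)\le 1/(N-1)$, and each entry has variance at most $1$.

Next, let the matrix be drawn from an equilibrium and play one game. Since $u$ and $v$ are each uniform and independent of the matrix, $E[x_u^2]=E[x_v^2]=:V$. The game changes $\sum_j x_j^2$ by $(x'_u)^2-x_u^2$, so stationarity gives $E[(x'_u)^2]=V$ as well. We square (\ref{mean}), using $a^2=1$ and the identity
\[
\bigl((1-q)x+qy\bigr)^2=(1-q)x^2+qy^2-q(1-q)(x-y)^2 .
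\]
Adding the variance and taking expectations gives
\[
V\le(1-q)V+q\lambda^2V-q(1-q)\,E\bigl[(x_u-\lambda a x_v)^2\bigr]+\frac2N .
\]
Whatever the matrix and the two players are, we have $a=-1$ with probability at least $\epsilon$. Hence
\begin{equation}
q(1-\lambda^2)\,E[x_v^2]+q(1-q)\epsilon\,E\bigl[(x_u+\lambda x_v)^2\bigr]\le\frac2N .
\label{key}
\end{equation}

Given the matrix, $x_v$ has mean $2r-1$, and $x_u+\lambda x_v$ has mean $2\bar\mu(2r-1)$. The mean of a square is at least the square of the mean, and $1-\lambda^2=4\mu\bar\mu$. So the left side of (\ref{key}) is at least $4\gamma E[(2r-1)^2]$. We have proved the main result:
\emph{if $\gamma>0$, every equilibrium satisfies}
\begin{equation}
E\Bigl[\Bigl(r-\frac12\Bigr)^2\Bigr]\le\frac{1}{8\gamma N}.
\label{main}
\end{equation}
\emph{In particular, for $\gamma>0$ the equilibrium proportion of good images tends to $1/2$ as $N\to\infty$.}
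Rounding $qN$ to an integer does not affect this limit, since $\gamma$ is continuous in $q$.

Inequality (\ref{key}) also shows in what sense the assessments are random, because it gives $V=O(1/N)$ whenever $\gamma>0$. For $\mu>0$, this is read off from the first term. For $\mu=0$, it follows from the second term, since
\[
\sum_{j\neq k}(x_j+x_k)^2=2(N-2)\sum_j x_j^2+2\Bigl(\sum_j x_j\Bigr)^2\ge(N-1)\sum_j x_j^2
\]
implies $E[(x_u+x_v)^2]\ge V$. Thus the fraction $p=(1+x_v)/2$ of players who approve of a random player $v$ tends to $1/2$ in mean square. If a fixed number $n$ of players are sampled independently and asked about $v$, any prescribed pattern of answers with $l$ approvals has probability $E[p^l(1-p)^{n-l}]\to2^{-n}$. In the limit, their opinions are independent tosses of a fair coin.

\section{Discussion}

Two independently chosen players agree about a random player with probability $(1+V)/2$, so the proof is an account of how agreement is lost. The two terms of (\ref{key}) are two losses. Assessment errors shrink the recipient's reputation as it is passed on to the donor. Partial observation averages the result with the donor's old reputation, and averaging two different numbers lowers their mean square. Only the sampling noise, at most $2/N$, can make up for these losses.

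Without assessment errors, the second loss is avoided only if $x_u=ax_v$. Since help can always fail, this requires $x_u=-x_v$. But the donor and the recipient are drawn from the same population, so their common mean must be zero. A similar mechanism drives opinions to zero in consensus dynamics on unbalanced signed networks \cite{Altafini13}.

The independence used in \cite{Uchida13} is not automatic. For $\mu=\epsilon=0$, every division into two mutually hostile camps is an equilibrium (compare \cite{Oishi13}). If the camps have relative sizes $z$ and $1-z$, then $r=z^2+(1-z)^2$, whereas for $q<1$ the closed equations of \cite{Uchida13} allow only $r=1/2$ and $r=1$. In our proof, the correlation between the action and the reputations stays inside a square and never has to be computed.

We have treated the donor and the recipient like any other potential observers. Other conventions are in use. For example, the donor always observes in the simulations of \cite{Uchida13}. Any other rule for updating the two entries $s_{uu}$ and $s_{vu}$ moves $x'_u$ by at most $4/N$, and its square by at most $8/N$. This only replaces $2/N$ by $10/N$ in (\ref{key}). Omitting self-images from $r$ changes it by at most $1/N$. Neither choice affects the limit.

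Finally, the population need not start at equilibrium. Start from any matrix, and examine a round chosen uniformly from the first $T$. The changes in $\sum_j x_j^2\in[0,N]$ telescope, so $V\le E[(x'_u)^2]+N/T$. For $\gamma>0$, the same proof then gives (\ref{main}) with the extra term $N/(16\gamma T)$ on the right. In this time-averaged sense, a large population has collapsed once the number of games per player is large compared with $1/\gamma$.

\end{document}
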